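# A short proof of global convergence for a derivative-free trust-region algorithm with inexact function values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Kurokawa's convergence theorem for a derivative-free trust-region algorithm with dynamic accuracy. The objective function is bounded below and has a Lipschitz continuous gradient on the sampled region. The algorithm uses fully-linear models with bounded Hessians, steps with sufficient decrease, and a positive acceptance threshold. Its evaluation errors are bounded both by a multiple of the squared radius and by a summable geometric sequence. The theorem states that the whole sequence of gradients tends to zero, unless the algorithm stalls at a critical point.

The original proof follows Conn, Scheinberg and Vicente. It bounds the radius from below, separates finitely from infinitely many successful iterations, proves a liminf result, and excludes oscillations by means of interlaced subsequences.

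We replace these stages with one convergent series. It shows that the radius tends to zero and that the truncated squared gradient norm has finite total variation. The latter therefore has a limit, and the iterations that reduce the radius show that this limit is zero. We also show by example that the geometric bound on the errors cannot simply be deleted.

## Contents

1. Introduction
2. Framework of the algorithm with dynamic accuracy
3. Global convergence to first-order critical points
4. An example on the acceptance threshold and the accuracy
5. Concluding Remarks

## 1 Introduction

Our purpose is to simplify the convergence theory of a derivative-free method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),$$

where $f$ is continuously differentiable. The method has no access to $\nabla f$. For a point $x$ and a requested accuracy $\varepsilon\ge0$, it receives a number $f_\varepsilon(x)$ with

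$$|f_\varepsilon(x)-f(x)|\le\varepsilon. \tag{1.1}$$

Conn, Scheinberg and Vicente [6] analyzed trust-region methods based on fully-linear models and exact function values. Kurokawa [10] extended their method to (1.1). The main result there, [10, Theorem 3.12], is that $\nabla f(x_k)\to0$. Its derivation comprises six lemmas and three theorems, and the proofs of two of the lemmas are left to [6]. Ehrhardt and Roberts [9] later treated a related method whose errors are a small fraction of the predicted reduction. In [10], by contrast, an accepted step may increase $f$.

The usual route to such a theorem has two parts. One first shows by contradiction that $\liminf\|\nabla f(x_k)\|=0$. One then follows the iterates from a point with a large gradient until the gradient becomes small or the iterates leave a ball; see [5, Theorem 6.4.6] and [11, Theorem 4.6]. Recent analyses still take this route; see [1, Theorem 4.6], [8, Section 5.4] and [12, Theorem 2.4].

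Shorter arguments exist for other algorithms. Chaudhry and Scheinberg [4] remove the criticality step and bound the index of the first approximately critical iterate. Such a bound does not by itself control the later iterates. Demirci *et al.* [7, Theorem 2] show that the gradient tends to zero along the iterations that reduce the radius, and reach the other iterations by summing a geometric series. We also use their first observation. Their second requires the radius to grow by a fixed factor whenever it is not reduced, which is not the case in [10].

In this work, we study

$$h_k=\min\{1,\|\nabla f(x_k)\|\}.$$

The change in $h_k^2$ during an iteration is at most a constant times the decrease in $f$, up to summable errors. Hence $h_k$ converges, and no excursions of the gradient need to be followed. The idea of summing increments of the squared gradient norm comes from the theory of stochastic gradient methods; see Bottou [2] and [3, Corollary 4.12]. The one-iteration estimates are versions of those in [6, 10]. Our contribution is to combine these, using the truncation to cover steps accepted with inaccurate models. The proof relies on none of the cited results.

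Section 2 states the algorithm and the assumptions. Section 3 contains the entire proof. Section 4 examines two of the hypotheses, and Section 5 closes the paper.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $B(x;\Delta)$ for the closed ball with center $x$ and radius $\Delta$. The notation $a_k\lesssim b_k$ means $a_k\le c\,b_k$ for a constant $c>0$ independent of $k$.

## 2 Framework of the algorithm with dynamic accuracy

This section recalls the setting of [10].

### 2.1 Fully-linear models

Fix constants $\kappa_{\rm ef},\kappa_{\rm eg}>0$.

**Definition 2.1 (cf. [6, 10])** *A continuously differentiable model $m$ is fully-linear on $B(x;\Delta)$ if*

$$|f(y)-m(y)|\le\kappa_{\rm ef}\Delta^2,\qquad \|\nabla f(y)-\nabla m(y)\|\le\kappa_{\rm eg}\Delta\qquad\text{for all }y\in B(x;\Delta). \tag{2.1}$$

We abbreviate the term "certifiably fully-linear" of [10] to *certified*. A certified model satisfies (2.1). As in [10], a model built to be fully-linear on a ball counts as certified on that ball, and on the larger balls covered by assumption (AF1) below.

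### 2.2 The algorithm

The parameters satisfy

$$0<\eta_1<1,\quad 0<\gamma_{\rm dec}<1<\gamma_{\rm inc},\quad \mu>\beta>0,\quad \alpha,\zeta\in(0,1),\quad \varepsilon_{\rm cri},\Delta_{\max}>0,\quad C,M\ge0.$$

The condition $\eta_1\ne0$ is stated in [10, Section 2.2] and used in the proof of [10, Theorem 3.12], although the parameter list in [10, Section 3.2] omits it. The theorem is false without it, as Section 4 shows.

The following is Algorithm 3.1 of [10], with its subroutine Algorithm 3.2 included in Step 1. We write $D_k$ for the incumbent radius $\Delta_k^{\rm icb}$, and put $g_k=\nabla m_k(x_k)$ and $g_k^{\rm icb}=\nabla m_k^{\rm icb}(x_k)$.

**Algorithm 2.1** Derivative-free trust-region algorithm of [10]

**Step 0 (initialization).** Choose $x_0$, a model $m_0^{\rm icb}$, a radius $D_0\in(0,\Delta_{\max}]$ and an accuracy $\varepsilon_0^{\rm cur}\le\min\{CD_0^2,M\}$. Perform Steps 1–4 for $k=0,1,\dots$.

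**Step 1 (criticality step).** Set $m_k=m_k^{\rm icb}$ and $\Delta_k=D_k$ if either

- $\|g_k^{\rm icb}\|>\varepsilon_{\rm cri}$, or
- $m_k^{\rm icb}$ is certified on $B(x_k;D_k)$ and $D_k\le\mu\|g_k^{\rm icb}\|$.

Otherwise, loop over $\delta=D_k,\alpha D_k,\alpha^2D_k,\dots$. In each pass, lower $\varepsilon_k^{\rm cur}$ if necessary to at most $C\delta^2$, and build $m_k$ to be fully-linear on $B(x_k;\delta)$. Leave the loop as soon as $\delta\le\mu\|g_k\|$, and set

$$\Delta_k=\min\{\max\{\delta,\beta\|g_k\|\},D_k\}. \tag{2.2}$$

**Step 2 (trial step).** Choose $\varepsilon_k^{\rm tri}\le\min\{C\Delta_k^2,M\zeta^{k+1}\}$ and a step $s_k$ with $\|s_k\|\le\Delta_k$. Compute $\rho_k=A_k/P_k$, where

$$A_k=f_{\varepsilon_k^{\rm cur}}(x_k)-f_{\varepsilon_k^{\rm tri}}(x_k+s_k),\qquad P_k=m_k(x_k)-m_k(x_k+s_k).$$

**Step 3 (point and radius).** The iteration has one of three types.

- *Successful:* $\rho_k\ge\eta_1$. Set $x_{k+1}=x_k+s_k$ and choose $D_{k+1}\in[\Delta_k,\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}]$.
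- *Unsuccessful:* $\rho_k<\eta_1$ and $m_k$ is certified on $B(x_k;\Delta_k)$. Set $x_{k+1}=x_k$ and $D_{k+1}=\gamma_{\rm dec}\Delta_k$.
- *Model-improving:* all other cases. Set $x_{k+1}=x_k$ and $D_{k+1}=\Delta_k$.

**Step 4 (accuracy and model).** After a successful iteration, set $\varepsilon_{k+1}^{\rm cur}=\varepsilon_k^{\rm tri}$. Otherwise, choose $\varepsilon_{k+1}^{\rm cur}\le\min\{\varepsilon_k^{\rm cur},CD_{k+1}^2,M\zeta^{k+1}\}$. Form $m_{k+1}^{\rm icb}$. After a model-improving iteration, build it to be fully-linear on $B(x_{k+1};D_{k+1})$. ∎

The value at the current point is recomputed whenever its accuracy parameter is lowered. The rules of [10] for forming $m_{k+1}^{\rm icb}$ after the other two types of iteration play no role, so we leave that choice free.

### 2.3 Assumptions for the global convergence

It is a standing assumption of [10, Section 2] that $f$ is sampled only in

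$$\mathcal L_{\rm enl}(x_0)=\bigcup_{x:\,f(x)\le f(x_0)}B(x;\Delta_{\max}).$$

We keep it, so all iterates lie in this set. The following conditions are taken from [10, Assumption 3.1], with the same labels.

**Assumption 2.1**

**(AO1)** *$f\ge\kappa_*$ on $\mathcal L_{\rm enl}(x_0)$ for some constant $\kappa_*$.*

**(AO2)** *$\nabla f$ is Lipschitz continuous on $\mathcal L_{\rm enl}(x_0)$, with constant $L$.*

**(AM1), (AM2)** *The Hessians $H_k=\nabla^2m_k(x_k)$ exist and satisfy $\|H_k\|\le\kappa_{\rm bhm}$ for some $\kappa_{\rm bhm}>0$.*

**(AD1)** *For some $\kappa_{\rm md}\in(0,1]$ and all $k$,*

$$P_k\ge\kappa_{\rm md}\|g_k\|\min\{\|g_k\|/\|H_k\|,\ \Delta_k\},$$

*where the quotient is $\infty$ if $H_k=0$.*

**(AF1)** *If a model of the algorithm is fully-linear on $B(x;\delta)$, then it is fully-linear on $B(x;\Delta)$ for $\delta\le\Delta\le\Delta_{\max}$, with the same constants.*

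There are two further conditions in [10]. Condition (AF2) says that a fully-linear model can be built in finitely many operations. It serves only to make the model constructions in Algorithm 2.1 executable, which is presupposed whenever we speak of a run. Condition (AM3), namely $|m_k(x_k)-f_{\varepsilon_k^{\rm cur}}(x_k)|\le\varepsilon_k^{\rm cur}$, is not needed.

## 3 Global convergence to first-order critical points

We begin by reading off the properties built into the algorithm. Put $e_k=\varepsilon_k^{\rm cur}+\varepsilon_k^{\rm tri}$, and note that $0<\Delta_k\le D_k\le\Delta_{\max}$.

**Lemma 3.1 (cf. [10, Lemmas 3.4 and 3.5])** *Let Assumption 2.1 hold. If the loop in Step 1 of iteration $k$ never ends, then $\nabla f(x_k)=0$. Otherwise:*

1. *Either $\|g_k\|>\varepsilon_{\rm cri}$, or $m_k$ is certified on $B(x_k;\Delta_k)$ and $\Delta_k\le\mu\|g_k\|$.*
2. *Iterations $k-1$ and $k$ are not both model-improving.*
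3. *$e_k\le2\min\{C\Delta_k^2,M\zeta^k\}$.*

**Proof.** A pass that does not end the loop has $\|g_k\|<\delta/\mu$, so (2.1) gives $\|\nabla f(x_k)\|\le(\kappa_{\rm eg}+1/\mu)\delta$. In an endless loop $\delta\to0$, which proves the first claim.

If the loop is entered and ends, then (2.2) and $\beta<\mu$ give $\delta\le\Delta_k\le\mu\|g_k\|$. By (AF1), $m_k$ is certified on $B(x_k;\Delta_k)$, so statements 1 and 2 hold. If the loop is skipped, statement 1 is the test in Step 1. Statement 2 then holds because a model-improving iteration hands a certified model to the next iteration.

Each iteration starts with $\varepsilon_k^{\rm cur}\le\min\{CD_k^2,M\zeta^k\}$. After a success this follows from Step 2 and $\Delta_{k-1}\le D_k$, and in the other cases it is imposed. Step 1 either keeps $\Delta_k=D_k$ or ensures $\varepsilon_k^{\rm cur}\le C\delta^2\le C\Delta_k^2$. Adding the bound on $\varepsilon_k^{\rm tri}$ gives statement 3. ∎

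Next, we compare the model gradient with the radius and with $h_k=\min\{1,\|\nabla f(x_k)\|\}$.

**Lemma 3.2** *Under Assumption 2.1, every iteration that completes Step 1 satisfies*

$$h_k+\Delta_k\lesssim\|g_k\|,\qquad \|g_k\|\Delta_k\lesssim P_k. \tag{3.1}$$

*In particular, $P_k>0$. Moreover,*

$$h_k\lesssim\Delta_k\qquad\text{whenever }D_{k+1}<D_k. \tag{3.2}$$

**Proof.** If $\|g_k\|>\varepsilon_{\rm cri}$, then $h_k+\Delta_k\le1+\Delta_{\max}\lesssim\|g_k\|$. Otherwise, Lemma 3.1(1) and (2.1) give $\Delta_k\le\mu\|g_k\|$ and $h_k\le\|g_k\|+\kappa_{\rm eg}\Delta_k$. This proves the first inequality of (3.1). The second follows from (AD1), since $\|H_k\|\le\kappa_{\rm bhm}$ and $\Delta_k\lesssim\|g_k\|$.

If $D_{k+1}<D_k$, then either $\Delta_k<D_k$ or the iteration is unsuccessful. In the first case, (2.2) gives $\beta\|g_k\|\le\Delta_k$. In the second, (1.1), (2.1) and Lemma 3.1(3) give

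$$\|g_k\|\Delta_k\lesssim(1-\eta_1)P_k\le P_k-A_k\le2\kappa_{\rm ef}\Delta_k^2+e_k\lesssim\Delta_k^2.$$

In both cases, $h_k\lesssim\|g_k\|\lesssim\Delta_k$. ∎

We now obtain the series on which the proof rests. Let $r_k=\Delta_k$ if iteration $k$ is successful, and $r_k=0$ otherwise. Thus $\|x_{k+1}-x_k\|\le r_k$.

**Theorem 3.3 (cf. [10, Theorem 3.9])** *Let Assumption 2.1 hold, and let Algorithm 2.1 perform infinitely many iterations. Then*

$$\sum_{k=0}^\infty(h_k+r_k)\,r_k<\infty, \tag{3.3}$$

*and both $D_k$ and $\Delta_k$ tend to zero.*

**Proof.** For every $k$,

$$(h_k+r_k)\,r_k\lesssim f(x_k)-f(x_{k+1})+e_k.$$

For a successful iteration, this follows from (3.1), $\eta_1P_k\le A_k$ and (1.1). For any other iteration, it reads $0\lesssim e_k$. By (AO1) and Lemma 3.1(3), the partial sums of the right-hand side are at most $f(x_0)-\kappa_*+2M/(1-\zeta)$. This proves (3.3), and hence $r_k\to0$.

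Step 3 gives $D_{k+1}\le\theta_kD_k+\gamma_{\rm inc}r_k$, where $\theta_k=1$ for a model-improving iteration and $\theta_k=\gamma_{\rm dec}$ otherwise. By Lemma 3.1(2), $\theta_k\theta_{k+1}\le\gamma_{\rm dec}$, so

$$D_{k+2}\le\gamma_{\rm dec}D_k+\gamma_{\rm inc}(r_k+r_{k+1}).$$

Therefore $\limsup D_k\le\gamma_{\rm dec}\limsup D_k$. Since $D_k$ is bounded, $\Delta_k\le D_k\to0$. ∎

Finally, we prove the main theorem.

**Theorem 3.4 ([10, Theorem 3.12])** *Let Assumption 2.1 hold. Either Algorithm 2.1 remains forever in Step 1 at a point $x_k$ with $\nabla f(x_k)=0$, or it performs infinitely many iterations and*

$$\lim_{k\to\infty}\nabla f(x_k)=0.$$

**Proof.** By Lemma 3.1, we may suppose that there are infinitely many iterations. From (AO2) we have $|h_{k+1}-h_k|\le Lr_k$, and so

$$|h_{k+1}^2-h_k^2|\le Lr_k\,(2h_k+Lr_k).$$

The right-hand side is summable by (3.3). Hence $h_k^2$ converges.

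The radii $D_k$ are positive and tend to zero, so $D_{k+1}<D_k$ for infinitely many $k$. Along these indices, (3.2) gives $h_k\lesssim\Delta_k\to0$. The limit of $h_k^2$ is therefore zero, which means that $\nabla f(x_k)\to0$. ∎

**Remark 3.1** The bound $e_k\le2M\zeta^k$ was used only to obtain $\sum e_k<\infty$. Both theorems remain valid if $M\zeta^k$ is replaced throughout Algorithm 2.1 by any nonnegative summable sequence.

## 4 An example on the acceptance threshold and the accuracy

This section is not needed for the proof. It justifies the condition $\eta_1>0$, whose importance for classical trust-region methods was shown by Yuan [13]. It also addresses the question in [10, Section 5] of whether the bounds involving $M$ can be deleted.

Let $0\le\eta_1<1$. Take $n=1$, $f(x)=x^2$, $f_\varepsilon(x)=x^2-\varepsilon$, and

$$x_0=1,\quad D_0=2,\quad \Delta_{\max}=4,\quad \gamma_{\rm dec}=\tfrac12,\quad \gamma_{\rm inc}=2,\quad \varepsilon_{\rm cri}=1,\quad C=\eta_1.$$

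Let every model be the tangent line of $f$ at the current point. These models are fully-linear for every radius, with $\kappa_{\rm ef}=1$ and $\kappa_{\rm eg}=2$, and we take them as certified. Choose $s_k=-\Delta_kx_k$, $\varepsilon_k^{\rm tri}=4\eta_1$ and $\varepsilon_0^{\rm cur}=0$.

While $|x_k|=1$, we have $|g_k|=2$, so the loop in Step 1 is skipped and $P_k=2\Delta_k$. The following two iterations alternate.

- For even $k$, we have $\Delta_k=2$ and $\varepsilon_k^{\rm cur}=0$. The trial point is $-x_k$, so $A_k=4\eta_1$ and $\rho_k=\eta_1$. The iteration is successful, and we choose $D_{k+1}=4$.
- For odd $k$, we have $\Delta_k=4$ and $\varepsilon_k^{\rm cur}=4\eta_1$. The trial point is $-3x_k$, so $A_k=-8$ and $\rho_k=-1$. The iteration is unsuccessful, $D_{k+1}=2$, and we choose $\varepsilon_{k+1}^{\rm cur}=0$.

Thus $|f'(x_k)|=2$ for all $k$. Assumption 2.1, (AF2) and (AM3) hold, and both accuracy parameters are always at most $C\Delta_k^2$.

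If $\eta_1=0$, all evaluations are exact and every rule of Steps 0–4 is obeyed. Hence the theorem fails for $\eta_1=0$. If $\eta_1>0$, the only rules violated are the bounds involving $M$. Hence those bounds cannot be deleted while $C$ and the other choices in the algorithm remain unrestricted.

## 5 Concluding Remarks

We have proved the global convergence theorem of [10] for the same algorithm and without the condition (AM3). The argument needs no lower bound on the radius, no separate treatment of finitely many successful iterations, and no interlaced subsequences. The series (3.3) takes the place of all three.

The geometric bound on the errors can be weakened to a summable one, but it cannot be dropped in general. We have not determined whether errors that are $O(\Delta_k^2)$ and merely tend to zero would suffice.
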